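# Surplus Removal and the Complexity of Multi-Period Mean-Variance Frontiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Steinbach's multi-period mean-variance model the investor may remove surplus money. With cash and no sign restrictions, the efficient frontier then has two quadratic pieces. We determine how far this simplicity extends. Consider $n\ge2$ risky assets with positive returns of full rank, no cash, and a scenario tree of depth $T$ with at most $N$ successors per node. For $N=n$ the frontier has at most two pieces. For fixed $N>n$ the largest possible number of pieces is $\exp\Theta(d^T)$, where $d=\min(n,N-n+1)$. The same order holds if one of the assets is cash, holdings are nonnegative, and $N\ge2n-1$. In the model without cash it is NP-complete to decide whether a given scenario carries surplus money for some reward in a given interval, even for two assets and an explicitly listed tree with $N=3$. The lower bounds concern exact frontiers and worst-case data.

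**Key words.** mean-variance analysis, scenario tree, surplus money, parametric quadratic programming, NP-completeness

**AMS subject classifications.** 91G10, 90C15, 90C20, 90C31, 68Q17

## 0 Introduction

An efficient frontier displays all trade-offs between reward and risk at once. Markowitz [14] showed that under linear constraints it consists of finitely many parabolic arcs, which can be traced one after another. Their number measures the cost of an exact analysis.

Steinbach [16] studied the frontier on scenario trees. Without inequalities he obtained a single parabola from a recursion over the tree [16, Theorems 16, 17]. He then added a *loss asset*, a slack variable that removes money whenever this lowers the variance. For two periods, cash and one risky asset, a sign test that does not involve the desired reward identifies scenarios in which removal pays, and at least three scenarios are needed for the effect [16, Lemma 22, Corollary 2].

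Removal was later studied under the name of free cash flow, see Cui et al. [5], Bäuerle and Grether [1], Černý [2], and Černý, Ruf and Schweizer [3]. The explicit solutions in this literature rest on a riskless asset and a cone of admissible strategies, as does the no-shorting solution of Cui et al. [4].

For general parametric programs, exponentially long solution paths were constructed by Murty [15], Gärtner, Jaggi and Maria [10], and Mairal and Yu [13]. In these examples a growing number of variables is coupled by freely designed constraints or data. Fixed dimension or tree structure often restores tractability. Forcier, Gaubert and Leclère [8] obtain polynomial algorithms for multistage linear problems with fixed horizon and dimensions. Del Pia and Khajavirad [6] show that the value functions of box-constrained quadratic programs on forests have linearly many pieces. We know of no superpolynomial lower bound, in the size of the tree, for a mean-variance frontier with a fixed number of assets.

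The present paper shows that the simple structure found in [16] can disappear completely when cash is unavailable or when holdings must be nonnegative. Without cash, the threshold is market completeness: one additional successor per node takes the worst case from two pieces to doubly exponentially many. We determine the base of the inner exponential for all numbers of assets and successors. We also prove that, unless P = NP, no polynomial test can replace Steinbach's sign test in this model. One risky asset and cash, both nonnegative, already give doubly exponential growth.

Multiplying oscillations by composition is an idea familiar from [13] and Telgarsky [17]. Hiding a hard problem in a long solution path follows Disser and Skutella [7]. The task here is to produce these effects from budget equations and a single quadratic objective.

Section 1 states the models and proves upper bounds. Section 2 contains the lower bounds, and Section 3 concludes. The hardness proof is in the appendix.

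## 1 Frontiers on scenario trees

We use the notation of [16]. The tree has root $0$, depth $T\ge1$, and leaves $j\in L$ with probabilities $p_j>0$. An inner node $j$ has a set $S(j)$ of at most $N$ successors. Each node $k\ne0$ carries a return vector $r_k\in\mathbb R^n$, $n\ge2$. In leaf $j$ the return of the final period has conditional mean $\bar r_j$ and covariance matrix $\Sigma_j$. A star denotes transposition, and $e$ is the vector of ones.

A policy consists of portfolios $x_j\in X$ and losses $x_j^l\ge0$ with
$$e^*x_j+x_j^l=w_j,\qquad w_0=1,\qquad w_k=r_k^*x_j\quad(k\in S(j)).$$
Its final wealth is $w_{T+1}$. The frontier $\sigma^2(\rho)$ is the least variance of $w_{T+1}$ subject to $\mathbf E\,w_{T+1}=\rho$.

**Problem 1 (Risky assets and loss).** Here $X=\mathbb R^n$. This is Problem 10 of [16] with loss assets added.

**Problem 2 (Cash, loss, and nonnegativity).** Here $X=\mathbb R^n_+$, and the last asset is cash, whose return is discounted to $1$. This is Problem 13 of [16] with nonnegative holdings.

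**Basic assumptions.**

B1) All $r_k$ and $\bar r_j$ are positive.

B2) In Problem 1, $\Sigma_j>0$ in every leaf, and $\{r_k\}_{k\in S(j)}$ spans $\mathbb R^n$ in every inner node. In particular $N\ge n$.

**Definition 1 (Pieces).** A *corner* of a piecewise quadratic function is an interior point of its domain near which it is not a polynomial of degree at most two. The corners divide the domain into *pieces*. We write $P$ for the number of pieces of $\sigma^2$ over the feasible rewards $\rho>0$. A function is *regular* if it is convex, differentiable, bounded below, and piecewise quadratic with finitely many corners.

*Remarks.* Removing a fraction of the initial capital gives $\sigma^2(\theta\rho)\le\theta^2\sigma^2(\rho)$ for $0\le\theta\le1$. Hence all pieces are efficient, except possibly one riskless piece.

With cash and no sign restrictions, multiplying all risky holdings and losses by $\theta>0$ multiplies $w_{T+1}-1$ by $\theta$. The frontier is then a multiple of $(\rho-1)_+^2$, and money can be removed in the same nodes for all $\rho>1$. Problems 1 and 2 lack this symmetry.

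### 1.1 Value functions

Following Li and Ng [12], we pass to a quadratic target. Let $F_j(w)$ be the least contribution of the subtree at $j$ to $\mathbf E(w_{T+1}-1)^2$, given $w_j=w$. Its domain is $\mathbb R$ in Problem 1 and $(0,\infty)$ in Problem 2. By B1, removal can be postponed to the leaves by holding the money in the first asset. Thus
$$F_j(w)=\min\Big\{\sum_{k\in S(j)}F_k(r_k^*x):\ e^*x=w,\ x\in X\Big\}\tag{1}$$
in inner nodes. In a leaf of Problem 1 put $\tilde\Sigma=\Sigma_j+\bar r_j\bar r_j^*$ and $\hat w_j=e^*\tilde\Sigma^{-1}\bar r_j$. Completing the square gives
$$F_j(w)=\frac{p_j}{e^*\tilde\Sigma^{-1}e}\,(\hat w_j-w)_+^2+\text{const}.\tag{2}$$

**Lemma 1.** *If $F_0$ is regular with $m$ corners in $(0,\infty)$, then $m/2\le P\le m+1$. Moreover, there is a continuous nondecreasing function $\rho(\mu)$, $\mu>0$, such that the optimal policies for reward $\rho(\mu)$ are $\mu$ times the optimal policies for $F_0(1/\mu)$.*

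*Proof.* The least second moment $s(\rho)=\sigma^2(\rho)+\rho^2$ is strictly convex. By homogeneity of the constraints,
$$Q(\mu):=\min\mathbf E(w_{T+1}-\mu)^2=\mu^2F_0(1/\mu)=\mu^2+\min_\rho\,[s(\rho)-2\mu\rho].$$
So $Q$ is differentiable and has $m$ corners. The last minimum is attained exactly at $\rho(\mu)=\mu-Q'(\mu)/2$, the reward with $2\mu\in\partial s(\rho)$. This proves the statement on policies.

The graph of $\rho(\cdot)$ consists of $m+1$ segments. Since $s$ is minimal at $0$, the range of $\rho(\cdot)$ lies in $[0,\infty)$ and contains all positive interior rewards. Along a rising segment $s'$ is affine, and between consecutive rising segments $s'$ changes slope or jumps. Hence the pieces of $\sigma^2$ correspond to the rising segments. No two adjacent segments are both horizontal, so at least $m/2$ are rising. □

### 1.2 Complete markets

**Theorem 1.** *In Problem 1 with $N=n$ we have $P\le2$ for every $T$.*

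*Proof.* We show by induction that $F_j(w)=c_j(\hat w_j-w)_+^2+\text{const}$ with $c_j\ge0$. In the leaves this is (2). In an inner node write $e=\sum_kq_kr_k$. The attainable successor wealths are exactly those with $\sum_k q_kw_k=w$, and some $q_k$ is positive by B1.

If some $q_k<0$, or if $q_k>0=c_k$ for some $k$, all terms of (1) can be minimized simultaneously, and $F_j$ is constant. Otherwise the Cauchy–Schwarz inequality gives the claim with $\hat w_j=\sum q_k\hat w_k$ and $1/c_j=\sum_{q_k>0}q_k^2/c_k$. Now apply Lemma 1. □

*Remark.* This elementary fact is in the spirit of [1] and of [16, Corollary 2].

### 1.3 General markets

From now on let
$$d=\min(n,N-n+1)\ \text{ in Problem 1},\qquad d=\min(n,\lceil N/2\rceil)\ \text{ in Problem 2},$$
and $E_d=d+d^2+\dots+d^T$.

**Lemma 2.** *If all $F_k$ in (1) are regular with at most $m\ge1$ corners, then $F_j$ is regular. It has at most $(6Nm/d)^d$ pieces in Problem 1, and at most $2^n(6Nm/d)^d$ in Problem 2.*

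*Proof.* Adding zero functions, we may assume that there are $N$ successors. The minimum in (1) is attained, by compactness in Problem 2. In Problem 1 this follows because a quadratic function that is bounded below on a polyhedron attains its minimum there [9].

The function $F_j$ is convex and bounded below. It is differentiable because a differentiable function touches it from above at every point: move a minimizer $x$ along $e$ in Problem 1 and along $x$ in Problem 2.

Put $y_k=r_k^*x$ and $\xi_k=F_k'(y_k)$. In Problem 2 let $A$ be the support of $x$. In Problem 1 always let $A=\{1,\dots,n\}$. A feasible $x$ is optimal iff, for some $\lambda$,
$$\sum_k\xi_kr_k^\nu=\lambda\quad(\nu\in A),\qquad\sum_k\xi_kr_k^\nu\ge\lambda\quad(\nu\notin A),\tag{3}$$
and then $\lambda=F_j'(w)$.

Fix $A$, and let $s$ be the rank of the matrix $(r_k^\nu)$ with columns $\nu\in A$. Then $y$ lies in a subspace of dimension $s$, and $\xi$ in a subspace of dimension at most $N-s+1$. One of these two numbers is at most $d$.

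- If $s\le d$, record the position ($<$, $=$, $>$) of each $y_k$ relative to each corner of $F_k$.
- Otherwise, record the position of each $\xi_k$ relative to the value of $F_k'$ at each corner.

Either kind of record confines $(y_k,\xi_k)$ to a convex subset of the graph of $F_k'$. So the solutions $(x,\xi,\lambda)$ of (3) with given $A$ and given record form a convex set. Its image under $(e^*x,\lambda)$ is a convex subset of the graph of $F_j'$, so $F_j'$ is affine on the corresponding interval. These intervals cover the domain. It remains to count records.

Let $a(N,d)$ be the largest number of records of $N$ affine functions, with at most $m$ thresholds each, on an affine space of dimension $d$. A threshold of the last function, if that function is nonconstant, defines a hyperplane. This hyperplane meets at most $a(N-1,d-1)$ classes of the other functions and adds at most two records in each. Hence $a(N,d)\le a(N-1,d)+2m\,a(N-1,d-1)$, and
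$$a(N,d)\le\sum_{i\le d}\binom Ni(2m)^i\le(6Nm/d)^d.$$
In Problem 2 there are fewer than $2^n$ choices of $A$. □

**Theorem 2.** *We have $P\le(6N/d)^{E_d}$ in Problem 1 and $P\le(12\cdot4^nN)^{E_d}$ in Problem 2.*

*Proof.* In Problem 1 each leaf function has one corner. In Problem 2 the leaf objective is a single quadratic, so the argument of Lemma 2 applies with the support of $(x_j,x_j^l)$ as the only record. Each leaf function is therefore regular with at most $2^{n+1}$ pieces. Apply Lemma 2 on each level and then Lemma 1. □

## 2 Lower bounds

### 2.1 Schemes and amplification

We first work in convenient coordinates. Fix $0<\Delta\le1/4$, the interval $I=(1-\Delta,1+\Delta)$, and one of the *seeds*
$$\varphi_1(y)=(1-y)_+^2,\qquad\varphi_2(y)=y_+^2+(y-1)_+^2.$$
Both are regular and have a corner at $1$.

**Definition 2 (Scheme).** The scheme of depth $0$ is the seed $\varphi$. A scheme of depth $t+1$, with root of *type* $(n',N')$, consists of $N'$ branches. Branch $k$ has a weight $\pi_k>0$, a number $z_k\in[\frac12,\frac32]$, a vector $\beta_k\in[-2,2]^{n'-1}$, and a scheme $f_k$ of depth $t$. We require that
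$$\text{for every }v\ne0\text{ there is }k\text{ with }\beta_k^*v<0.\tag{4}$$
The value of the scheme, denoted by the same letter as the scheme, is
$$f(w)=\min_{v\in\mathbb R^{n'-1}}\sum_k\pi_kf_k(z_kw+\beta_k^*v).\tag{5}$$
The *tame set* $U(f)$ is $I$ for the seed. Otherwise it is the interior of the set of $w\in I$ that admit a minimizer $v$ with $\|v\|_\infty\le2\Delta$ and $z_kw+\beta_k^*v\in U(f_k)$ for all $k$.

Tame sets serve only to meet the sign constraints of Problem 2. A node with $n'=1$ has no control and is called a *mixture*. A one-branch mixture with $\pi=z=1$ raises the depth and changes nothing else.

Formula (5) is a case of (1) with $X=\mathbb R^{n'}$. Indeed, let $0<\eta\le1/10$ and $\hat\beta_k=(\beta_k,0)$, and set
$$e^*x=w,\qquad x^\nu=\frac w{n'}+\frac{v^\nu}\eta\quad(\nu<n'),\qquad r_k=z_ke+\eta\Big(\hat\beta_k-\frac{e^*\hat\beta_k}{n'}e\Big).\tag{6}$$
Then $r_k^*x=z_kw+\beta_k^*v$ and $\|r_k-z_ke\|_\infty\le4\eta$, so $r_k>0$. By (4), every nonzero portfolio of cost zero loses in some successor. This excludes arbitrage, and it implies that the $r_k$ span $\mathbb R^{n'}$. By Lemma 2, all scheme values are regular.

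**Lemma 3 (Padding).** *A node of type $(n',N')$ can be replaced by one of type $(n'+1,N'+1)$ without changing its value or shrinking its tame set.*

*Proof.* Split one branch into two copies of half the weight. Add a new control to the argument of one copy and subtract it from that of the other. By convexity the new control may be taken to be zero. Condition (4) is preserved. □

A *crossing* of $(f,\tilde f)$ is a point that is a corner of neither function and at which $f'=\tilde f'$ and $f''\ne\tilde f''$. Let $\operatorname{co}(f)$ be the number of corners in $U(f)$, and $\operatorname{cr}(f,\tilde f)$ the number of crossings in $U(f)\cap U(\tilde f)$.

A *generator* is a sum of $M$ terms,
$$G(w,u)=\sum_k\pi_kf_k(z_kw\pm u),$$
where both signs occur and the $f_k$ are schemes of depth $t$. A *trigger* is a point $w_0\in I$ such that no $z_kw_0$ is a corner of $f_k$, and
$$G_u(w_0,0)=0,\qquad\gamma:=G_{wu}(w_0,0)\ne0.$$
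Convexity then gives $a:=G_{uu}(w_0,0)>0$. The trigger is *tame* if $z_kw_0\in U(f_k)$ for all $k$.

For $K\ge1$ and a scheme $\Phi$ of depth $t+1$ and type $(n',N')$, define
$$\mathcal A\Phi(w)=\min_y\big[G(w,(y-w)/K)+K^{-2}\Phi(y)\big].\tag{7}$$
With $y-w$ as an additional control, $\mathcal A\Phi$ is a scheme of depth $t+1$ and type $(n'+1,N'+M)$. To check (4), use a branch of $G$ if the new control is nonzero and a branch of $\Phi$ otherwise.

**Lemma 4 (Amplification).** *Let $w_0$ be a trigger and let $K$ be sufficiently large. The map*
$$W(y)=w_0+\frac{a(w_0-y)-\Phi'(y)}{K\gamma-a},\qquad y\in I,\tag{8}$$
*is continuous and strictly monotone, and $y$ is a minimizer in (7) at $w=W(y)$. There are an affine function $g$ and a constant $c\ne0$, both independent of $\Phi$, such that at $w=W(y)$*
$$(\mathcal A\Phi)'(w)=g(w)+cy,\qquad(\mathcal A\Phi)''(w)=g'-\frac{K^2c^2}{a+\Phi''(y)}.\tag{9}$$
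*The second formula holds when $y$ is not a corner. If $G$ has $\tau$ tame triggers, then for large $K$*
$$\operatorname{co}(\mathcal A\Phi)\ge\tau\operatorname{co}(\Phi),\qquad\operatorname{cr}(\mathcal A\Phi,\mathcal A\tilde\Phi)\ge\tau\operatorname{cr}(\Phi,\tilde\Phi).$$

*Proof.* Near $(w_0,0)$ we have exactly
$$G(w,u)=G(w,0)+\gamma(w-w_0)u+\tfrac12au^2,$$
with $G(\cdot,0)$ quadratic. As $K\to\infty$, the point $(W(y),(y-W(y))/K)$ tends to $(w_0,0)$ uniformly on $I$, so this expansion applies. Stationarity in (7) then reads
$$K\gamma(w-w_0)+a(y-w)+\Phi'(y)=0,$$
which is $w=W(y)$. Stationary points are minimizers by convexity. Since $ay+\Phi'(y)$ is strictly increasing, $W$ is strictly monotone.

The derivative of $\mathcal A\Phi$ is the partial derivative of the bracket in (7) with respect to $w$. This is affine in $(w,y)$, and the coefficient of $y$ is $c=(K\gamma-a)/K^2$. Differentiating $W^{-1}$ gives the second formula in (9).

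That formula is strictly increasing in $\Phi''(y)$. Hence $W(y)$ is a corner exactly when $y$ is. At a crossing $y$ of $(\Phi,\tilde\Phi)$ the two maps (8) agree, and (9) shows that $W(y)$ is a crossing of $(\mathcal A\Phi,\mathcal A\tilde\Phi)$.

For a tame trigger and large $K$ we have $W(I)\subset I$, and the arguments of all $f_k$ in $G$ stay tame. Since also $|y-W(y)|<2\Delta$, it follows that $W(U(\Phi))\subset U(\mathcal A\Phi)$. Finally, different triggers give disjoint intervals $W(I)$ for large $K$. □

*Discussion.* Near each trigger, a minute change of wealth drives one improbable successor through all of $I$. Each trigger thereby produces a copy of every corner and crossing of $\Phi$. The crossings can serve as triggers one period earlier.

We also need to turn corners into triggers. For $M\ge4$ and $h>0$ put $z_k=1+kh$, $k=1,\dots,M$. Let $\psi$ be the continuous piecewise affine function with these knots that vanishes outside $(z_1,z_M)$ and has $\psi(z_k)=(-1)^kh$ for $1<k<M$. The jumps $c_k$ of $\psi'$ alternate in sign, with $c_1>0$, and
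$$\sum_kc_k=\sum_kc_kz_k=0,\qquad\psi(\tau)=\sum_kc_k(z_k-\tau)_+.$$

**Lemma 5.** *For small $h$, the function $\sum_kc_kf'(z_kw)$ has at least $(M-3)\operatorname{co}(f)$ simple zeros $w\in I$ at which every $z_kw$ lies in $U(f)$ and is not a corner of $f$.*

*Proof.* Near a tame corner $y_0$, the derivative $f'(y)$ is an affine function plus $J(y-y_0)_+$ with $J\ne0$. The sum annihilates the affine part, so near $y_0$ it equals $Jw\,\psi(y_0/w)$. The function $\psi$ has $M-3$ simple zeros strictly between knots. For small $h$, different corners give different zeros. □

**Lemma 6.** *For either seed the following schemes of depth $T$ exist, with all $z_k\in I$.*

1. *For $d\ge2$ and $T\ge2$: a scheme $f$ with nodes of types $(1,1)$, $(1,2)$ and $(d,2d-1)$, and $\operatorname{co}(f)\ge4^{d^{T-2}}$.*
2. *For $q\ge1$: a scheme $f$ with identical nodes on each level, all of type $(n,nq+3n-3)$, and $\operatorname{co}(f)\ge q^{E_n}$.*

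*Proof.* For statement 1 take $M=7$ and
$$f(w)=\sum_{k\text{ odd}}\frac{|c_k|}{z_k}\varphi(z_kw),\qquad\tilde f(w)=\sum_{k\text{ even}}\frac{|c_k|}{z_k}\varphi(z_kw).$$
Each sum is formed by two levels of mixtures with at most two branches. For small $h$ we have $\operatorname{co}(f)\ge4$, and $\operatorname{cr}(f,\tilde f)\ge4$ by Lemma 5.

Now suppose that both numbers are at least $s$ at some depth. The generator $f(w+u)+\tilde f(w-u)$ has at least $s$ tame triggers, namely the crossings. Raise $f$ and $\tilde f$ by one level. Then amplify both $d-1$ times with this generator, using a common large $K$ each time. The new roots have type $(d,2d-1)$, and both numbers are at least $s^d$. Repeat this $T-2$ times.

For statement 2 start with $\varphi$, and suppose $\operatorname{co}(f)\ge m$. For small $h$, the mixture $\sum_{k=1}^qf(z_kw)$ has at least $qm$ tame corners. By Lemma 5 with $M=q+3$, the generator
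$$\sum_k|c_k|\,f(z_kw+\operatorname{sign}(c_k)u)$$
has at least $qm$ tame triggers. Amplifying the mixture $n-1$ times gives at least $(qm)^n$ tame corners. There are $q+(n-1)(q+3)$ branches, all leading to $f$. Repeat this $T$ times. □

### 2.2 Risky assets and loss

**Theorem 3.** *Problem 1 has instances with the following properties.*

1. *If $N>n$ and $T\ge2$, then $P\ge\frac12\,4^{d^{T-2}}$.*
2. *If $q=\lfloor(N+3)/n\rfloor-3\ge1$, then $P\ge\frac12\,q^{E_n}$, and the returns of different periods are independent.*

*The instances are free of arbitrage, and their discrete returns can be taken arbitrarily close to $1$.*

*Proof.* Take the schemes of Lemma 6 with seed $\varphi_1$, and pad all nodes to $n$ assets. In the first case a node then has at most $n+d-1\le N$ successors. In the second it has $nq+3n-3\le N$.

Define the returns by (6). They are close to $1$ if $\Delta$ and $\eta$ are small. Give all leaves the same final distribution, with covariance matrix a positive multiple of the identity and a positive mean that is not a multiple of $e$. Then $\hat w_j=\hat w>0$. Let $p_j$ be proportional to the product of the weights on the path to $j$.

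By (1), (2) and (5), we have $F_0(\hat wy)=Cf(y)+C'$ with $C>0$. Lemma 1 gives the bounds. In the second case all nodes of a level are identical, so the periods are independent. □

*Discussion.* For fixed $N>n$, Theorems 2 and 3 give $\log\max P=\Theta(d^T)$. The two numbers in $d=\min(n,N-n+1)$ are the dimensions of the local primal and dual spaces. For two assets and $T=10$, a binary tree gives at most two pieces. A ternary tree, with at most $59{,}049$ scenarios, can give $2^{511}$ or more.

For $N\ge8n$ the bounds combine to
$$\tfrac12\,(N/2n)^{E_n}\le\max P\le(6N/n)^{E_n}.$$
The instances satisfy assumptions A5 and A6 of [16]. Without the loss assets their frontier is therefore a single parabola.

### 2.3 Cash and nonnegativity

**Theorem 4.** *Let $N\ge2n-1$, so that $d=n$. Then both lower bounds of Theorem 3 hold in Problem 2, without the claim of independence. In every inner node of these instances, the cash return vector is interior to the convex hull of the risky returns.*

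*Proof.* Let $\theta=1/(8n)$ and $\Delta=\theta/4$. Take a scheme $f$ from Lemma 6 with seed $\varphi_2$, padded to $n$ assets. For each branch put
$$\lambda_k=(z_k-\theta e^*\beta_k)^{-1}\in(0,4).$$
Give the $n-1$ risky assets the excess returns $-\eta\lambda_k\beta_k$, with $\eta=1/10$. Then the returns are positive, and (4) gives the convex hull condition.

Choose a small $\Lambda_0>0$ and put $\Lambda_k=\lambda_k\Lambda_j$ for $k\in S(j)$. In node $j$ write
$$1-w_j=\Lambda_jy,\qquad\text{risky holdings}=\frac{\Lambda_j}\eta(\theta ye+v).$$
Substitution gives $1-w_k=\Lambda_k(z_ky+\beta_k^*v)$, which is the dynamics of the scheme.

In a leaf with $\Lambda=\Lambda_j<1$ put
$$s=\frac{\Lambda^2}{1+(1-\Lambda)^2},\qquad\bar b=\frac{s(1-\Lambda)}\Lambda.$$
Then $s>\bar b^2$. Let the final excess returns be uncorrelated, each with mean $\bar b$ and variance $(n-1)(s-\bar b^2)$. A total risky holding $\xi$ is best divided equally. With $\delta=1-w$ and no removal, the conditional objective is then
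$$\delta^2-2\bar b\delta\xi+s\xi^2=s(\delta/\Lambda)^2+s(\xi-\bar b\delta/s)^2.$$
For $0\le\delta<1$, its minimum over $0\le\xi\le1-\delta$ is $s\varphi_2(\delta/\Lambda)$, because $\bar b\delta/s-(1-\delta)=\delta/\Lambda-1$. This is nondecreasing in $\delta$, so removal does not help. For $\delta<0$, removal gives the value $0$. Hence
$$F_j(w)=p_js\,\varphi_2((1-w)/\Lambda_j),\qquad w>0.$$
Choose the probabilities so that $p_js$ is proportional to the product of the weights on the path to $j$.

Up to a factor $C>0$, the scheme is now the relaxation of (1) that drops the sign constraints in inner nodes. Starting from $y\in U(f)$, the scheme has an optimal policy with all arguments in $I$ and all $\|v\|_\infty\le2\Delta$. Its risky holdings are positive, since $\theta(1-\Delta)>2\Delta$. Its cash holdings are positive for small $\Lambda_0$, since $\Lambda_j\le4^T\Lambda_0$.

Therefore $F_0(1-\Lambda_0y)=Cf(y)$ on the open set $U(f)$, and $F_0$ has at least $\operatorname{co}(f)$ corners. Apply Lemma 1. □

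*Discussion.* For one risky asset and cash, both nonnegative, two successors per node allow only $\exp O(T)$ pieces by Theorem 2. Three allow $\exp\Theta(2^T)$. This is the same threshold as in [16, Corollary 2].

### 2.4 Detecting surplus money

A long frontier rules out fast tracing. It does not by itself rule out fast answers to specific questions. The question treated in [16, Lemma 22] suggests the following one.

**Problem 3 (Surplus detection).** The input is a rational instance of Problem 1 with its tree listed explicitly, a leaf $j$, and rationals $\rho_1\le\rho_2$. Is there a reward $\rho\in[\rho_1,\rho_2]$ for which some optimal policy has $x_j^l>0$?

**Theorem 5.** *Problem 3 is NP-complete. It remains so for arbitrage-free instances with $n=2$ and $N=3$.*

*Proof.* See appendix. □

*Discussion.* An optimal policy for any single reward can be computed in polynomial time [11]. With cash and no sign restrictions, one reward above the cash return answers the question for all such rewards. The hardness thus comes from the way the surplus scenarios change along the frontier.

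## 3 Conclusions

With cash and no sign restrictions, surplus removal leaves a frontier of two pieces. Without cash this remains true in complete markets. In incomplete markets the worst case is doubly exponential in the horizon, with the inner base determined by Theorems 2 and 3. Consequently Steinbach's recursion has no extension that lists the exact frontier of Problem 1 or 2 in time polynomial in the size of the tree, even for two assets. Unless P = NP, his sign test has no polynomial extension that solves Problem 3.

The examples use probabilities of very different magnitudes, and most of their pieces are extremely short. They say nothing against approximating the frontier. We have not settled the growth rate for independent returns with $n<N<5n-3$, for a fixed law of identically distributed returns, or in Problem 2 with $n\ge3$ and $N<2n-1$.

## Appendix

*Proof of Theorem 5.* For membership in NP, guess for each node whether its loss or the multiplier of that loss vanishes. The optimality conditions then become a linear system in the policy, the multipliers and $\rho$. Linear programming decides whether it has a solution with $x_j^l>0$ and $\rho\in[\rho_1,\rho_2]$.

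For hardness we reduce from 3-SAT. Let $\varphi=\varphi_1$ and $I=(3/4,5/4)$. All nodes will have type $(1,1)$, $(1,2)$, $(2,2)$ or $(2,3)$, so that padding gives $n=2$ and $N=3$. Positive linear combinations are formed by mixtures, and depths are equalized by one-branch mixtures. We use two facts.

**(a)** A scheme minimizes a weighted sum of the squared leaf shortfalls $(1-y_j)_+$. Averaging two policies shows that all optimal policies have the same shortfalls. It also shows that the shortfalls are constant on any interval on which the value $f$ is affine. Since $f$ is convex, nonnegative, and zero for large $w$, it is therefore nonincreasing, and strictly convex where it is positive.

**(b)** Suppose that the data of a node, and the coefficients of all pieces of its successors, have bit length at most $b$. Each piece of its value arises by minimizing a sum of at most three such quadratics over at most one control. Its coefficients therefore have length $O(b)$. Corners and crossings solve linear equations in such coefficients, so they too have length $O(b)$. All implied constants are absolute.

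*Step 1: encoding assignments by wealth.* A *frame* for a set of Boolean variables consists of schemes $B$, $\hat B$, and $f_\ell$ for each literal $\ell$, with the following properties.

F1) All members are positive on $(-\infty,2)$. The closed support $Z_\ell$ of $(f_\ell-B)'$ lies in $\{B>0\}$, and $Z_\ell\cap Z_{\neg\ell}=\emptyset$.

F2) For each assignment $\omega$ there is a crossing $w_\omega\in I$ of $(B,\hat B)$ that is not a corner of any member. It satisfies $f_\ell''(w_\omega)\ne B''(w_\omega)$ for every literal $\ell$ true under $\omega$.

We start with one variable $\zeta$. Choose continuous piecewise affine functions $\hat g,g_\zeta,g_{\neg\zeta}$ with rational data and supports in $(7/8,9/8)$. Let $\hat g$ have simple zeros at two points that are knots of none of the three. Let $g_\zeta$ and $g_{\neg\zeta}$ have disjoint supports, with nonzero slope at the first and the second point, respectively.

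Each of these functions is a linear combination of the hinges $\varphi'(zw)=-2(1-zw)_+$, where $1/z$ runs through the knots. Put $B=\varphi(w/2)+C\sum_z\varphi(zw)$ with $C$ large. Adjusting its coefficients, which remain positive, gives $\hat B,f_\zeta,f_{\neg\zeta}$ whose derivatives exceed $B'$ by $\hat g,g_\zeta,g_{\neg\zeta}$. This is a frame of constant size.

Next we turn a frame into one for two copies of its variables, called outer and inner. With the generator $B(w+u)+\hat B(w-u)$, large $K$, and small $\varepsilon>0$, put
$$B^+=\mathcal AB+B,\qquad\hat B^+=\mathcal A\hat B+B,$$
$$f^+_{\ell,\rm out}=\mathcal AB+f_\ell,\qquad f^+_{\ell,\rm in}=\mathcal A\Phi_\ell+B,\qquad\Phi_\ell=(1-\varepsilon)B+\varepsilon f_\ell.$$
The argument of $\mathcal A$ is always given a root of type $(1,1)$.

We check F1. Positivity is inherited, and the outer supports are unchanged. For an inner literal, let $y$ be a minimizer in (7) for $B$ at $w$. If $y\notin Z_\ell$, then $y$ is also stationary, hence minimal, for $\Phi_\ell$. In that case $(\mathcal A\Phi_\ell)'(w)=(\mathcal AB)'(w)$.

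Thus, wherever the two derivatives differ, the minimizers for $B$ lie in $Z_\ell$. They are bounded above because $Z_\ell\subset\{B>0\}$. They are locally bounded below because $B(y)\to\infty$ as $y\to-\infty$. Passing to the limit, every point $w$ of the new closed support has a minimizer $y\in Z_\ell$. Since $B(y)>0$, this minimizer is unique by (a), and $\mathcal AB(w)>0$. So the new supports of $\ell$ and $\neg\ell$ are disjoint and lie in $\{B^+>0\}$.

We check F2. Given an outer assignment $\omega$ and an inner assignment $\omega'$, let $w=W(w_{\omega'})$, where $W$ is the map (8) for $B$ and the trigger $w_\omega$. By Lemma 4, $w$ is a crossing of $(\mathcal AB,\mathcal A\hat B)$. For large $K$ it lies in an interval around $w_\omega$, inside $I$, that contains no corner of an old member. Hence $w$ is a crossing of $(B^+,\hat B^+)$, and the outer literals satisfy F2.

For $\Phi_\ell$, the point $w$ is the image under (8) of the solution $y$ of
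$$ay+\Phi_\ell'(y)=aw_{\omega'}+B'(w_{\omega'}).$$
The left side has slope at least $a$, so
$$|y-w_{\omega'}|\le\varepsilon\,|(f_\ell-B)'(w_{\omega'})|/a.$$
For small $\varepsilon$, the point $y$ therefore lies in $I$ and in the corner-free interval around $w_{\omega'}$. Now (9) gives F2 for the inner literals.

Let $b$ bound the bit lengths of all data and piece coefficients of the old frame. The relevant distances to corners and to the ends of $I$, and the numbers $a$ and $|\gamma|$, are at least $2^{-O(b)}$. Curvatures, and derivatives on $I$, are at most $2^{O(b)}$. By (8) and the last estimate, $K=1/\varepsilon=2^{c_0b}$ works for an absolute constant $c_0$.

By (b), one doubling multiplies $b$ by a constant and adds a constant to the depth. Logarithmically many doublings thus give a frame with enough variables, logarithmic depth, and polynomial $b$. Only these a priori bounds are used, so no pieces need to be computed. We keep the name $\zeta$ for the copy that is outer in every doubling. Its supports remain in $(7/8,9/8)$.

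*Step 2: evaluating the formula.* Write the 3-SAT instance with binary gates $\wedge,\vee$ applied to literals. Conjoin $\zeta\vee\neg\zeta$ at the top, and replace each literal $\ell$ by $\ell\wedge\ell$. The height $H$ can be taken logarithmic in the input size.

To each subformula we assign a pair of schemes $(f,\tilde f)$ and write $D=\tilde f-f$. A literal receives $(B,f_\ell)$. A disjunction receives $(f_1+f_2,\tilde f_1+\tilde f_2)$. For a conjunction put
$$C=f_1+f_2,\qquad C_i=C+\varepsilon D_i,\qquad\mathcal M(g,h)(w)=\min_v\,[g(w+v)+h(w-v)].$$
For $0<\varepsilon<1$, each $C_i$ is a positive combination of schemes. The conjunction receives
$$f=\mathcal M(C_1,C)+\mathcal M(C,C_2),\qquad\tilde f=\mathcal M(C_1,C_2)+\mathcal M(C,C).$$

Choose $\delta>0$ such that $2H\delta$ is smaller than each of the following:

- the number $1/8$;
- the distance between $Z_\ell$ and $Z_{\neg\ell}$, for every $\ell$;
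- the distance from any $w_\omega$ to any corner of a member of the frame.

Boundary points of the $Z_\ell$ are corners, so $\delta=2^{-O(b)}/H$ suffices.

Put $J_i=[\frac12+i\delta,\frac32-i\delta]$. By (a), all members of the frame satisfy $f''\ge\kappa$ and $|f'|\le\kappa'$ on $J_0$, with $\kappa=2^{-O(b)}$ and $\kappa'=2^{O(b)}$. Take $\varepsilon=\kappa\delta/(8^H\kappa')$, where we may assume $\kappa\le1\le\kappa'$.

By induction, at height $i$ both schemes satisfy $f''\ge\kappa$ and $|f'|\le8^i\kappa'$ on $J_i$, and each minimizer in $\mathcal M$ has $|v|<\delta$ for $w\in J_i$. Indeed, $g'(w+v)-h'(w-v)$ has slope at least $2\kappa$ for $|v|\le\delta$. Its absolute value at $v=0$ is at most $4\cdot8^{i-1}\varepsilon\kappa'\le\kappa\delta/2$. The derivative bounds follow from
$$\mathcal M'=g'+h',\qquad\mathcal M''=\frac{4g''h''}{g''+h''},\tag{10}$$
where $g$ and $h$ are evaluated at $w+v$ and $w-v$.

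*Satisfying assignments are detected.* At height $i$, both schemes are quadratic within distance $(2H-i)\delta$ of $w_\omega$. A true literal has $D''(w_\omega)\ne0$. A false literal has $D''(w_\omega)=0$, because $w_\omega$ lies in the support of its negation.

At a disjunction, $D''=D_1''+D_2''$. At a conjunction, (10) shows that $D''$ is a mixed difference of $4st/(s+t)$ with increments $\varepsilon D_1''$ and $\varepsilon D_2''$. The mixed derivative of this function is positive, so $D''$ has the sign of $D_1''D_2''$. Consequently, from the gates $\ell\wedge\ell$ upward, $D''(w_\omega)\ge0$, with strict inequality exactly when $\omega$ satisfies the subformula.

*Nothing else is detected.* Assign closed sets to subformulas, starting from the $Z_\ell$. A disjunction receives $Z_1\cup Z_2$. A conjunction receives the intersection of the closed $\delta$-neighborhoods of $Z_1$ and $Z_2$.

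We claim that at height $i$ we have $D'=0$ on $J_i\setminus Z$, and even $D=0$ there for a conjunction. Only conjunctions need an argument. If $w\in J_i$ has distance greater than $\delta$ from $Z_1$, then $D_1$ is constant on $[w-\delta,w+\delta]$. Hence
$$\mathcal M(C_1,h)(w)=\mathcal M(C,h)(w)+\varepsilon D_1(w)\qquad\text{for }h=C\text{ and }h=C_2,$$
and the four terms of $D(w)$ cancel. The case of $Z_2$ is symmetric.

If $w$ lies in the set $Z$ of the whole formula, then by induction the literals with $\operatorname{dist}(w,Z_\ell)\le H\delta$ make the formula true. They contain no complementary pair, so the formula is satisfiable.

For the pair $(f,\tilde f)$ of the whole formula we obtain the following alternative.

- If the formula is unsatisfiable, then $D=0$ on $\bar I$.
- If it is satisfiable, then $D$ is not constant on $\bar I$. It vanishes at both ends because of the clause $\zeta\vee\neg\zeta$. So $D'$ has a positive maximum on $\bar I$, attained at a corner or an endpoint $w^\circ$.

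By (b), all bit lengths are still polynomial. In the second case, therefore, $D'(w^\circ)\ge2^{-\mathrm{poly}}$.

*Step 3: the test scenario.* Put $G(w,u)=f(w+u)+\tilde f(w-u)$, so that $G_u(w,0)=-D'(w)$. The final scheme is
$$\min_v\,[G(w,v/K)+\varphi(w/2+v)].$$
Raise the last term to the required depth, pad all nodes, and let $j$ be any leaf below the last branch.

Suppose the formula is unsatisfiable, and let $w\in\bar I$. Then $G_u(w,u)>0$ for $u>0$. A minimizer with $y=w/2+v\ge1$ would have $v>0$ and $G_u(w,v/K)=0$, which is impossible. So $y<1$. It is optimal to pass $y$ unchanged to all leaves below the last branch. By (a), every optimal policy then has a positive shortfall in $j$.

Suppose the formula is satisfiable. All curvatures are at most $2^{\mathrm{poly}}$, so a minimizer $u^\circ$ of $G(w^\circ,\cdot)$ satisfies $u^\circ\ge2^{-\mathrm{poly}}$. A number $K$ of polynomial length, fixed in advance, ensures $Ku^\circ>1$. Then $v=Ku^\circ$ minimizes both terms, and some optimal policy has $y_j>1$.

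Finally, realize the scheme with rational data as in Theorem 3. The tree has logarithmic depth and hence polynomial size. Compute $\rho_1=\rho(4/(5\hat w))$ and $\rho_2=\rho(4/(3\hat w))$ by convex quadratic programming, which takes polynomial time [11]. By Lemma 1, the optimal policies for rewards in $[\rho_1,\rho_2]$ are the scaled optimal policies for $F_0(\hat wy)$ with $y\in\bar I$.

If such a policy removes money in $j$, then its budget there is slack, so $w_j>\hat w$. Postponing all earlier removals preserves this inequality and gives an optimal policy of the scheme with $y_j>1$. Conversely, $y_j>1$ makes removal in $j$ optimal. The answer to Problem 3 is therefore affirmative exactly when the formula is satisfiable. □
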